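\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Etr}{\mathcal{E}_{tr}}
\newcommand{\Eall}{\mathcal{E}_{all}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Induced matchings determine the minimax rate of\\ invariant linear prediction}
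\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FAIRM framework of Li and Zhang targets the most accurate linear predictor whose
features have invariant second moments across environments. For an $s$-sparse target in
dimension $p$ and $N$ training samples, its minimax excess risk was reported to be
$s\log p/N+N^{-1/2}$. We show that the second term is too small in general, and we find
what replaces it. The invariant feature sets are the independent sets of a graph. For
every graph compatible with the model, we prove matching lower and upper bounds of order
$\omega/N+\sqrt{\min(s,\nu)/N}$, where $\omega$ is a squared Gaussian width and $\nu$ is
the induced matching number. In the worst case the second term is $\sqrt{s/N}$. Under the
anchor condition of FAIRM it is $\sqrt{\min\{s,\log p,\log(1/\tau)\}/N}$, where $\tau$ is
the diversity margin. The main step is a bound on the metric entropy of the near-optimal
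invariant predictors that does not depend on $p$.
\end{abstract}

\section{Introduction}

A predictor trained in a few environments can be used in a new one if it relies only on
features whose behavior does not change. There are often many such sets of features, and
the union of two of them need not be invariant. A learner must then choose among them.

The FAIRM framework of \citet{li2024} makes this choice part of the estimand: the
benchmark is the invariant predictor with the smallest risk. This paper asks how
accurately the choice can be made. We give the answer, up to constant factors, separately
for each configuration of invariant sets.

\subsection{Problem description}

Let $\Eall$ be a finite set of environments and let $\Etr\subsetneq\Eall$ be the training
environments. In environment $e$, the pair $(x^e,y^e)\in\R^p\times\R$ has a
square-integrable law $P^e$, and we write $\cP=\{P^e\}_{e\in\Eall}$. We observe $n_e\ge2$
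draws from $P^e$ for each $e\in\Etr$, all independent. Put $N=\sum_e n_e$,
$\alpha_e=n_e/N$, and
\[
M^e=\E[x^ey^e],\qquad \Sigma^e=\E[x^e(x^e)^\top],\qquad R^e(b)=\E[(y^e-b^\top x^e)^2].
\]
A set $S\subseteq[p]$ is \emph{invariant} if $M^e_S$ and $\Sigma^e_{S,S}$ are the same
for all $e\in\Eall$. If $b$ has invariant support, then $R^e(b)-R^e(0)$ does not depend
on $e$. The FAIRM benchmark $\beta^*$ is any minimizer of this quantity over vectors with
invariant support. The loss of a vector $b\in\R^p$ is
\[
\ell(b,\cP)=\max_{e\in\Eall}\{R^e(b)-R^e(\beta^*)\}.
\]
Let $\ell_\infty(b,\cP)$ equal $\ell(b,\cP)$ if $b$ has invariant support and $\infty$
otherwise.

Suppose $\|\beta^*\|_0\le s$. Theorem 4 of \citet{li2024} gives a lower bound of order
$s\log p/N+N^{-1/2}$ for $\ell_\infty$. Their Theorem 3 assumes that an optimal set has
an anchor index, a notion recalled in Section~\ref{sec-graph}. It states that their
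algorithm satisfies
\begin{equation}\label{eq-lz}
\ell(\hat\beta,\cP)\lesssim\frac{s\log p}{N}+\frac{t}{\sqrt N}
\quad\text{with probability at least }1-p^{-c_1}-\exp(-c_2t^2).
\end{equation}

\subsection{Related works}

Invariance was developed as a tool for causal inference by \citet{peters2016}.
\citet{fan2024} give finite-sample guarantees under a condition that identifies one
invariant predictor, and \citet{zhou2026} study local minimax rates for an invariant
subspace. \citet{gu2025} prove that finding an invariant set is NP-hard, also under the
covariance constraint of FAIRM. Our lower bounds hold with unlimited computation.
\citet{kostin2026} use labeled target data to exploit a given collection of candidate
sets. Their bounds depend on risk margins and on the logarithm of the size of the
collection. For the FAIRM benchmark, the best published bounds we know of are those of
\citet{li2024}.

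Near-ties in a nonconvex class are a classical source of slow rates \citep{lee1998}.
Selecting one of $K$ arbitrary predictors costs $\sqrt{\log K/N}$ \citep{juditsky2008}.
\citet{lecue2010} bound the error of empirical risk minimization from below by the
Gaussian width of the set of risk minimizers. Our task is to find how large that set can
be when the class is described by a graph and the design is well conditioned.

A graph with $p$ vertices and induced matching number $\nu$ has $p^{O(\nu)}$ maximal
independent sets \citep{balas1989,farber1993,alekseev2007}. See \citet{chudnovsky2025} for
recent covering results of this kind, whose bounds also grow with $p$. A union bound over
these sets gives the rate $\sqrt{\nu\log p/N}$, which is not sharp. We remove the
dependence on $p$ by iterating the double sampling argument of \citet{vapnik1971}. The
outcome is a one-sided analogue of the entropy bound of \citet{dudley1978}, for set
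systems whose VC dimension need not be bounded.

\subsection{Our contributions}

We prove a lower bound that applies to each graph of invariant sets and to every
estimator $\hat\beta\in\R^p$, even one that knows the graph (Theorem~\ref{thm-lower}).
An algorithm that does not know the graph attains it (Theorem~\ref{thm-upper}). The cost
of choosing an invariant set is therefore $\sqrt{\min(s,\nu)/N}$. It is of order
$N^{-1/2}$ exactly when $\min(s,\nu)$ is positive and bounded.

We then obtain the minimax rates with and without the anchor condition
(Theorem~\ref{thm-anchor}). Both can exceed the lower bound of \citet{li2024} by an
unbounded factor. In particular, no estimator satisfies \eqref{eq-lz} for all $t$ with
constants free of $(s,p,N)$. Under the anchor condition, the correct rate is attained by
solving at most $p$ convex programs.

\subsection{Organization and Notation}

Section~\ref{sec-geometry} describes the geometry of invariant predictors.
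Section~\ref{sec-rates} presents the algorithm and the minimax rates, and
Section~\ref{sec-disc} discusses extensions. All proofs are in the appendix.

Throughout, $p\ge2$ and $1\le s\le p$. The Euclidean and operator norms are written
$\|\cdot\|$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere, and
$\|v\|_{(s)}=\max_{|T|\le s}\|v_T\|$. A set is $\eps$-separated if its pairwise distances
exceed $\eps$. We fix a constant $\kappa\ge8$. The positive constants $c,C$, and those
implicit in $\asymp$, depend only on $\kappa$ and may change from line to line.

\section{Invariant predictors and their geometry}\label{sec-geometry}

This section works at the population level. Section~\ref{sec-graph} encodes the invariant
sets by a graph and states the model. Section~\ref{sec-entropy} bounds the size of the
set of near-optimal invariant predictors.

\subsection{The conflict graph}\label{sec-graph}

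\begin{definition}[Conflict graph]
The conflict graph $G$ of $\cP$ has vertex set $V=\{j:\{j\}\text{ is invariant}\}$. Two
vertices $j,k\in V$ are adjacent if $\Sigma^e_{j,k}$ varies over $e\in\Eall$.
\end{definition}

The invariant sets are exactly the independent sets of $G$. We always assume
$V\neq\emptyset$. An \emph{induced matching} is a set of disjoint edges with no other
edge among their endpoints. Let $\nu$ be the largest size of an induced matching, and put
\begin{equation}\label{eq-params}
d=\min(s,\nu),\qquad
\omega=\Big(\E\max_{S\text{ independent},\,|S|\le s}\|g_S\|\Big)^2,\qquad g\sim N(0,I_p).
\end{equation}
For the edgeless graph on $[p]$, it is standard that $\omega\asymp s\log(\ee p/s)$
\citep[Section 10.3]{vershynin2018}. No graph has a larger $\omega$.

An invariant set $S$ is \emph{anchored} at $j\in S$ if every invariant set containing $j$
is a subset of $S$ \citep[Definition 2]{li2024}. Equivalently, $S$ is independent and
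equals $V\setminus\partial j$, where $\partial j$ is the set of neighbors of $j$.

\begin{example}\label{ex}
Let $p\ge2^{k+1}$. The graph $G_k$ on $[p]$ has $k$ disjoint edges $\{a_i^+,a_i^-\}$ and
a clique on $2^k$ further vertices $z_\sigma$, $\sigma\in\{\pm\}^k$. The vertex
$z_\sigma$ is also adjacent to $a_i^{-\sigma_i}$ for each $i$. All remaining vertices are
isolated. Each set $S_\sigma=V\setminus\partial z_\sigma$ is anchored and contains
$a_1^{\sigma_1},\dots,a_k^{\sigma_k}$. These are all the maximal independent sets, and
$\nu=k$.

Now delete the $k$ edges $\{a_i^+,a_i^-\}$. The sets $S_\sigma$ remain anchored, and they
still shatter $\{a_1^+,\dots,a_k^+\}$. However, every edge now meets the clique, so
$\nu=1$.
\end{example}

We will see that choosing a set costs $\sqrt{k/N}$ in the first graph and $N^{-1/2}$ in
the second. Hence neither the number of maximal invariant sets nor their VC dimension
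gives the rate.

Let $M=\sum_{e\in\Etr}\alpha_eM^e$ and $\Sigma=\sum_{e\in\Etr}\alpha_e\Sigma^e$. We
measure variation over the training environments by
\[
D_j=\sum_{e\in\Etr}\alpha_e(M_j^e-M_j)^2,\qquad
D_{j,k}=\sum_{e\in\Etr}\alpha_e(\Sigma^e_{j,k}-\Sigma_{j,k})^2 .
\]

\begin{condition}[Design]\label{cond-model}
For $e\in\Etr$, we have $\E\exp(u^\top x^e+u_0y^e)\le\exp\{\kappa(\|u\|^2+u_0^2)/2\}$ for
all $(u,u_0)$, $\Lambda_{\min}(\Sigma^e)\ge1/\kappa$, and the diagonal of $\Sigma^e$ does
not depend on $e$. For $e\in\Eall$, we have $\Lambda_{\max}(\Sigma^e)\le\kappa$.
\end{condition}

\begin{condition}[Diversity with margin $\tau>0$]\label{cond-div}
We have $D_j\ge\tau$ for every $j\notin V$, and $D_{j,k}\ge\tau$ for every edge $\{j,k\}$
of $G$.
\end{condition}

These are Conditions 4.1 and 4.2 of \citet{li2024}, the latter written entrywise. Their
margin is a constant multiple of
\[
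\tau_N=\frac{(\log p)^2+\sqrt{|\Etr|\log p}}{N}.
\]
Let $\Xi(G,s,\tau)$ be the set of $\cP$ that have conflict graph $G$, satisfy both
conditions, and have a benchmark with $\|\beta^*\|_0\le s$. Let $\Xi(s,\tau)$ be the
union of these sets over $G$. Let $\Xi_{anc}(s,\tau)\subseteq\Xi(s,\tau)$ consist of
those $\cP$ for which some $s$-sparse benchmark is supported in an anchored set. This is
the anchor condition, Condition 4.3(a) of \citet{li2024}.

\subsection{Near-optimal invariant predictors}\label{sec-entropy}

We start with a statement about graphs alone.

\begin{proposition}[Approximate containers]\label{prop-cont}
Let $d\ge1$, let $w$ be a probability measure on $V$, and let $0<\eta\le1/2$. There is a
random list $\mathcal F$ of at most $\eta^{-Cd}$ independent sets such that, for every
independent set $S$ with $|S|\le s$,
\[
\P\big(w(S\setminus I)\le\eta\text{ for some }I\in\mathcal F\big)\ge1/2 .
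\]
\end{proposition}

The approximation in Proposition~\ref{prop-cont} has to be one-sided. In the second graph
of Example~\ref{ex}, with $w$ uniform on the $a_i^\pm$, approximating the sets $S_\sigma$
in symmetric difference requires exponentially many sets. One-sided control is enough for
us, because an independent set that could be enlarged substantially is not near-optimal.

To make this precise for correlated features, define $L(b)=b^\top\Sigma b-2b^\top M$ and
$L^*=L(\beta^*)$. Then $\ell(b,\cP)=L(b)-L^*$ whenever $b$ has independent support. Put
\[
\cB=\{b:\supp(b)\text{ is independent},\ \|b\|_0\le s\},\qquad
\cB(r)=\{b\in\cB:L(b)\le L^*+r^2\}.
\]

\begin{proposition}[Dimension-free entropy]\label{prop-ent}
Assume Condition~\ref{cond-model}. There is a constant $C_0\ge1$ such that, for
$0<\eps\le1/2$, every $\eps$-separated set $\cT\subseteq\cB(\eps/C_0)$ satisfies
\[
\log|\cT|\le Cd\log^2(1/\eps).
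\]
Moreover, each independent set contains the support of at most one point of $\cT$.
\end{proposition}

The square root of this bound is integrable at $\eps=0$. Chaining over the near-optimal
predictors therefore costs $\sqrt d$, with no logarithmic factor.

\section{Minimax rates in linear models}\label{sec-rates}

In this section we describe an estimator, bound its error, and show that the bound cannot
be improved for any graph. We then return to the anchor condition.

\subsection{An algorithm}

Algorithm~\ref{alg} follows the filter, fit and select scheme of \citet{li2024}. Let
$\widehat M$ and $\widehat\Sigma$ be the sample versions of $M$ and $\Sigma$, based on all
$N$ observations, and let $\widehat L(b)=b^\top\widehat\Sigma b-2b^\top\widehat M$. To
estimate $D_j$, split the sample from each environment into two parts whose sizes differ
by at most one. Let $\hat\mu_e$ and $\hat\mu_e'$ be the means of $x_jy$ over the two
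parts, and set
\[
\widehat D_j=\sum_e\alpha_e\hat\mu_e\hat\mu_e'
-\Big(\sum_e\alpha_e\hat\mu_e\Big)\Big(\sum_e\alpha_e\hat\mu_e'\Big).
\]
Define $\widehat D_{j,k}$ in the same way from $x_jx_k$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Training data and the parameters $s$, $\tau$, $\kappa$.}
\Output{An $s$-sparse vector $\hat\beta$.}
\textbf{Step 1}: Let $\widehat G$ have vertices $\{j:\widehat D_j\le\tau/2\}$, with $j$
and $k$ adjacent if $\widehat D_{j,k}>\tau/2$. Let $\cA$ be the family of its maximal
independent sets (\emph{general version}) or of its anchored sets (\emph{anchored
version}).

\textbf{Step 2}: For each $S\in\cA$, compute
\[
\check b^S\in\argmin_{\supp(b)\subseteq S}
\Big\{\|(\widehat M-\widehat\Sigma b)_S\|_{(s)}+\frac{\|b\|_1}{25\kappa\sqrt s}\Big\}.
\]
Obtain $\hat b^S$ by keeping the $s$ entries of $\check b^S$ that are largest in absolute
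value.

\textbf{Step 3}: Return a minimizer $\hat\beta$ of $\widehat L$ over
$\{\hat b^S:S\in\cA\}$, or $0$ if $\cA$ is empty.
\caption{Selection of an invariant predictor}\label{alg}
\end{algorithm}

Step 2 is a penalized variant of the Dantzig selector \citep{candes2007,juditsky2011}. The
anchored version solves at most $p$ convex programs. When $\widehat G=G$, the general
version solves $p^{O(\nu)}$ of them, and $\cA$ can be listed with polynomial delay
\citep{tsukiyama1977}. Neither version uses the value of $\nu$ or $\omega$.

\subsection{Theoretical properties}

\begin{theorem}[Error of Algorithm~\ref{alg}]\label{thm-upper}
Let $\cP\in\Xi(G,s,\tau)$. For the anchored version, assume also that
$\cP\in\Xi_{anc}(s,\tau)$. Let $t\ge1$ satisfy
\[
\omega+t\le cN\qquad\text{and}\qquad
N\tau\ge C\big\{(t+\log p)^2+\sqrt{|\Etr|(t+\log p)}\big\}.
\]
Then, with probability at least $1-C\ee^{-t}$, we have $\widehat G=G$, the support of
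$\hat\beta$ is invariant, and
\[
\ell(\hat\beta,\cP)\le C\,\frac{\omega+t}{N}+C\,\mathbf 1\{m>0\}\sqrt{\frac{m+t}{N}},
\qquad m=\min\{s,\nu,\log_2|\cA|\}.
\]
\end{theorem}

Theorem~\ref{thm-upper} does not assume that $\E[y^e\mid x^e]$ is linear or that
$\beta^*$ is unique. If $G$ is the complete graph on $[p]$, there are $p$ maximal
invariant sets, yet for fixed $t$ the error is of order $\log p/N+N^{-1/2}$. This is
smaller than the cost $\sqrt{\log p/N}$ of selecting among $p$ arbitrary predictors. The
difference comes from the eigenvalue bounds in Condition~\ref{cond-model}.

\subsection{Minimax lower bound}

\begin{theorem}[Lower bound for each conflict graph]\label{thm-lower}
Suppose that $\Xi(G,s,16\kappa^2\tau)$ is nonempty. Then
\[
\inf_{\hat\beta}\ \sup_{\cP\in\Xi(G,s,\tau)}
\P\left(\ell(\hat\beta,\cP)\ge
c\min\Big\{1,\ \frac{\omega}{N}+\sqrt{\frac{\min(s,\nu)}{N}}\Big\}\right)\ge\frac14,
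\]
where the infimum is over all estimators with values in $\R^p$.
\end{theorem}

The hypothesis asks only that $G$ can occur in the model, with a constant factor to spare
in the margin. The hard distributions are Gaussian with $\E[(y^e)^2]=1$. Hence they also
lie in the parameter space of Theorem 4 of \citet{li2024}, with $\rho=\sigma^2=1$.

\begin{remark}[The two losses]\label{rem}
Since $\ell_\infty\ge\max(\ell,0)$, Theorem~\ref{thm-lower} also bounds the expectation
of $\ell_\infty$. To cover estimators with non-invariant support under $\ell$, the proof
uses an unseen environment with a singular covariance matrix, which
Condition~\ref{cond-model} permits. For $\ell_\infty$ this device is not needed, and the
bound holds with $\Lambda_{\min}(\Sigma^e)\ge1/2$ in every environment.
\end{remark}

The loss $\ell_\infty$ has infinite expectation as soon as a non-invariant support has
positive probability. We therefore state rates in probability. Let $\mathfrak R(\Xi)$ be
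the infimum of those $\delta\ge0$ for which some estimator satisfies
$\P(\ell(\hat\beta,\cP)>\delta)\le1/5$ for all $\cP\in\Xi$.

\begin{corollary}[Minimax rate for each conflict graph]\label{cor}
If $\tau\ge C\tau_N$ and $\Xi(G,s,16\kappa^2\tau)$ is nonempty, then
\[
\mathfrak R\big(\Xi(G,s,\tau)\big)\asymp
\min\Big\{1,\ \frac{\omega}{N}+\sqrt{\frac{\min(s,\nu)}{N}}\Big\}.
\]
The same holds with $\ell_\infty$ in place of $\ell$.
\end{corollary}

\subsection{Comparison to the FAIRM bounds}

\begin{theorem}[Minimax rates with and without anchors]\label{thm-anchor}
Let $p\ge4$, $\max_e\alpha_e\le2/3$, and $C\tau_N\le\tau\le1/288$. For both losses,
\begin{align*}
\mathfrak R\big(\Xi_{anc}(s,\tau)\big)&\asymp
\min\Big\{1,\ \frac{s\log(\ee p/s)}{N}+\sqrt{\frac{\min\{s,\log p,\log(1/\tau)\}}{N}}\Big\},\\
\mathfrak R\big(\Xi(s,\tau)\big)&\asymp
\min\Big\{1,\ \frac{s\log(\ee p/s)}{N}+\sqrt{\frac sN}\Big\}.
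\end{align*}
\end{theorem}

The anchor condition thus has a statistical effect as well as a computational one, but it
does not reduce the second term to $N^{-1/2}$. Take two training environments of equal
size, $p=N$, $s=\lfloor\log N\rfloor$, and $\tau=N^{-1/2}$. For large $N$, every member
of $\Xi_{anc}(s,\tau)$ satisfies Conditions 4.1--4.3 of \citet{li2024}. With a large
fixed $t$, \eqref{eq-lz} would give $\mathfrak R=O(N^{-1/2})$, whereas
Theorem~\ref{thm-anchor} gives $\mathfrak R\asymp\sqrt{\log N/N}$. So \eqref{eq-lz}
cannot hold as stated. Our result does not contradict the case $t\asymp\sqrt{\log p}$ of
\eqref{eq-lz}, and in this example it shows that case to be sharp.

\section{Discussion}\label{sec-disc}

The minimax error against the FAIRM benchmark depends on the conflict graph through two
numbers. The squared width $\omega$ is the cost of estimating coefficients. The induced
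matching number counts the binary choices between features that can be made independently
of one another. Our upper bound shows that no other pattern of conflicts makes the choice
harder.

Several questions remain. Our constants depend on $\kappa$, and we have not determined
the sharp dependence. The upper bound needs the diversity margin, and we do not treat
weaker violations of invariance. Finally, a graph appears because the FAIRM constraints
in linear models involve at most two features at a time. Nonlinear prediction rules lead
to hypergraphs, and it would be interesting to know what replaces $\nu$ there.

\appendix

\section{Proofs for Section~\ref{sec-geometry}}

The following bound is due to \citet{alekseev2007}. We include a short proof.

\begin{lemma}[Counting maximal independent sets]\label{lem-mis}
Let $\nu\ge1$ and $n\ge2\nu$. A graph $H$ with at most $n$ vertices and induced matching
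number at most $\nu$ has at most $\{\ee n/(2\nu)\}^{2\nu}$ maximal independent sets.
\end{lemma}

\begin{proof}
Let $f(H)$ count maximal independent sets, and let $f'(H)$ count induced matchings,
including the empty one. Both equal $1$ if $H$ has no vertices. Fix a vertex $v$. For
$u\in\partial v$, let $H_u$ be obtained by deleting $u$, $v$ and all their neighbors. Then
$f'(H)=f'(H-v)+\sum_{u\in\partial v}f'(H_u)$.

The map $I\mapsto I\setminus\{v\}$ is injective on maximal independent sets of $H$.
Suppose $I\setminus\{v\}$ is not maximal in $H-v$. Then $v\in I$, and some
$u\in\partial v$ has no neighbor in $I\setminus\{v\}$. In that case $I\setminus\{v\}$ is
a maximal independent set of $H_u$. Hence $f(H)\le f(H-v)+\sum_{u\in\partial v}f(H_u)$,
and $f\le f'$ by induction. An induced matching is determined by its vertex set, so
$f'(H)\le\sum_{i\le2\nu}\binom ni\le\{\ee n/(2\nu)\}^{2\nu}$.
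\end{proof}

\subsection{Proof of Proposition~\ref{prop-cont}}

Suppose first that $d=s$. The set $H=\{j:w(\{j\})\ge\eta/s\}$ has at most $s/\eta$
elements. Let $\mathcal F$ list its independent subsets of size at most $s$. Then
$|\mathcal F|\le(\ee/\eta)^s$, and $I=S\cap H$ satisfies $w(S\setminus I)\le\eta$.

Now suppose that $d=\nu$. Draw $X_1,X_2,\dots$ independently from $w$. For $k\ge0$, let
$w_k$ be the empirical measure of the first $2^{k+1}\nu$ draws, and let $V_k$ be its
support. Let $\mathcal M_k$ be the family of maximal independent sets of the subgraph
induced by $V_k$. By Lemma~\ref{lem-mis}, $|\mathcal M_k|\le\ee^{2\nu(k+1)}$.

Put $t_k=\{(k+2)2^{-k}\}^{1/2}$, and let $k_0$ be the least integer with
$\sum_{k\ge k_0}t_k\le\eta$. Then $k_0+1\le C\log(1/\eta)$. For each
$J\in\mathcal M_{k_0}$, choose by a fixed rule a chain
\[
J=J_{k_0}\subseteq J_{k_0+1}\subseteq\cdots,\qquad J_k\in\mathcal M_k .
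\]
Its union $J_\infty$ is independent. Let $\mathcal F=\{J_\infty:J\in\mathcal M_{k_0}\}$,
so that $|\mathcal F|\le\eta^{-C\nu}$.

Fix an independent set $S$. Given $w_{k+1}$, the family $\mathcal M_{k+1}$ is determined,
and the first $2^{k+1}\nu$ draws are a uniformly random half of the first $2^{k+2}\nu$.
Hoeffding's inequality for sampling without replacement \citep{hoeffding1963} and a union
bound give
\[
\P\Big(\max_{I\in\mathcal M_{k+1}}\{w_{k+1}(S\setminus I)-w_k(S\setminus I)\}>t_k\Big)
\le\ee^{2\nu(k+2)}\exp(-2^{k+2}\nu t_k^2)=\ee^{-2\nu(k+2)}.
\]
These probabilities sum to less than $1/2$. Suppose that none of the events occurs, and
choose $J\in\mathcal M_{k_0}$ containing $S\cap V_{k_0}$. Then $w_{k_0}(S\setminus J)=0$,
and for $k\ge k_0$,
\[
w_{k+1}(S\setminus J_{k+1})\le w_k(S\setminus J_{k+1})+t_k\le w_k(S\setminus J_k)+t_k .
\]
Thus $w_k(S\setminus J_\infty)\le w_k(S\setminus J_k)\le\eta$ for all $k\ge k_0$. Since
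$V$ is finite, $w_k\to w$ almost surely. Hence $w(S\setminus J_\infty)\le\eta$. \qed

\subsection{Proof of Proposition~\ref{prop-ent}}

Condition~\ref{cond-model} gives $\kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p$ and
$\|M\|\le\kappa$. Hence $L(b)\ge\|b\|^2/(2\kappa)-2\kappa^3$. Since $L^*\le0$,
\begin{equation}\label{eq-norm}
\|b\|^2\le4\kappa^4+2\kappa\{L(b)-L^*\}\quad\text{for all }b,
\qquad\text{so }\|b\|\le3\kappa^2\text{ on }\cB(1).
\end{equation}
Set $q=(1-\kappa^{-2})^{1/2}$, $C_0=8/(1-q)\ge8\kappa^2$, and $r=\eps/C_0$.

Let $S$ be independent, and let $b^S$ minimize $L$ over vectors supported in $S$. If
$b\in\cB(r)$ is supported in $S$, then
$\|b-b^S\|^2\le\kappa\{L(b)-L(b^S)\}\le\kappa r^2$. Two such vectors are within
$2\sqrt\kappa\,r\le\eps$ of each other. This proves the second claim. It also proves the
first when $d=0$, because $V$ is then independent. From now on, $d\ge1$.

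\emph{Step 1: a contraction.} We use a projected gradient step, as in iterative hard
thresholding \citep{blumensath2009}. Let $z\in\R^p$ and $u=z+(M-\Sigma z)/\kappa$. We
claim that, for every $b\in\cB(r)$ with support $S$ and every independent set $I$,
\begin{equation}\label{eq-contract}
\|b-u_I\|\le q\|b-z\|+r+2\|u_{S\setminus I}\|.
\end{equation}
Let $Q=I_p-\Sigma/\kappa$, so that $0\preceq Q\preceq q^2I_p$. Expanding the squares
shows that
\[
\|v-u\|^2-L(v)/\kappa-(v-z)^\top Q(v-z)
\]
does not depend on $v$. The benchmark is optimal among all vectors with independent
support, sparse or not. Hence $L(u_I)\ge L^*\ge L(b)-r^2$. Comparing $v=b$ with $v=u_I$
gives
\[
\|b-u\|^2-\|u_I-u\|^2\le r^2+q^2\|b-z\|^2 .
\]
Both $b$ and $u_I$ vanish outside $S\cup I$, so the left side equals
$\|b-u_{S\cup I}\|^2-\|u_{S\setminus I}\|^2$. Therefore
$\|b-u_{S\cup I}\|\le q\|b-z\|+r+\|u_{S\setminus I}\|$, and \eqref{eq-contract} follows
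from the triangle inequality.

\emph{Step 2: iteration.} The set $\cT$ is finite by \eqref{eq-norm}, and we may assume
it is nonempty. Let $\eta=\{r/(14\kappa^2)\}^2$. We construct nonempty sets
$\cT=\cT_0\supseteq\cT_1\supseteq\cdots$ and points $z_0=0,z_1,\dots$ such that
\[
|\cT_{k+1}|\ge\tfrac12\eta^{Cd}|\cT_k|,\qquad
\|b-z_k\|\le3\kappa^2q^k+\eps/4\quad\text{for all }b\in\cT_k .
\]
The second property holds for $k=0$ by \eqref{eq-norm}. Given $\cT_k$ and $z_k$, put
$u=Qz_k+M/\kappa$. Then $\|u\|\le\|z_k\|+1\le7\kappa^2$.

Apply Proposition~\ref{prop-cont} with $w(\{j\})$ proportional to $u_j^2$ on $V$, or with
any $w$ if $u_V=0$. Say that $I$ serves $b$ if $w(\supp(b)\setminus I)\le\eta$. By
averaging, some realization of $\mathcal F$ serves at least half of $\cT_k$. So one set
$I$ serves a subset $\cT_{k+1}$ of the required size. For $b\in\cT_{k+1}$, we have
$2\|u_{\supp(b)\setminus I}\|\le14\kappa^2\sqrt\eta=r$. With $z_{k+1}=u_I$, inequality
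\eqref{eq-contract} gives
\[
\|b-z_{k+1}\|\le q(3\kappa^2q^k+\eps/4)+2r=3\kappa^2q^{k+1}+\eps/4 .
\]

For some $k\le C\log(1/\eps)$, the set $\cT_k$ lies in a ball of radius $\eps/2$, so it
is a single point. Hence $\log|\cT|\le k\log(2\eta^{-Cd})\le Cd\log^2(1/\eps)$. \qed

\section{Proofs for Section~\ref{sec-rates}}

Let $\cU=\{u\in\cB:\|u\|=1\}$, so that $\sqrt\omega=\E\sup_{u\in\cU}g^\top u$. For
$b,b'\in\cB$, split $b-b'$ into its parts on and off $\supp(b)$. This gives
\begin{equation}\label{eq-split}
b-b'=v+v',\qquad v,v'\in\cB,\qquad\|v\|+\|v'\|\le\sqrt2\,\|b-b'\|.
\end{equation}

\begin{lemma}[Width and entropy]\label{lem-width}
The set $\cU$ has a $1/8$-net of size at most $\ee^{C\omega}$ and a $1/2$-separated
subset of size at least $\ee^{\omega/24}$. Moreover, $\omega\ge(2/\pi)\max(d,1)$.
\end{lemma}

\begin{proof}
The first claim is Sudakov's inequality \citep[Section 7.4]{vershynin2018}. For the
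second, let $\cT$ be a maximal $1/2$-separated subset. By \eqref{eq-split},
$\sup_{\cU}g^\top u\le\max_{\cT}g^\top u+2^{-1/2}\sup_{\cU}g^\top u$. Taking expectations
gives $(1-2^{-1/2})\sqrt\omega\le\sqrt{2\log|\cT|}$. Finally, there is an independent set
$S$ of size $\max(d,1)$, and $\E\|g_S\|\ge\E\|g_S\|_1/\sqrt{|S|}=\sqrt{2|S|/\pi}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-upper}}

We use two concentration inequalities. Let $\xi_i$ be independent and centered, let $a$
be a fixed vector, and let $x\ge1$. If $\E\exp\{(|\xi_i|/C)^{1/\gamma}\}\le2$ for all
$i$, with $\gamma\in\{1,2\}$, then
\begin{equation}\label{eq-conc}
\P\Big(\Big|\sum_ia_i\xi_i\Big|>C\big(\|a\|\sqrt x+\|a\|_\infty x^\gamma\big)\Big)
\le2\ee^{-x}.
\end{equation}
For $\gamma=1$ this is Bernstein's inequality, and it applies to centered products of two
sub-Gaussian variables. For $\gamma=2$ it follows from Theorem 3.1 of
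\citet{kuchibhotla2022}, and it applies to centered products of two sub-exponential
variables.

\emph{Step 1: recovering the graph.} Fix one of the at most $p^2$ statistics
$\widehat D$, with population value $D$. Let $\mu_e=\E\hat\mu_e$, and define vectors
indexed by $\Etr$ by
\[
f_e=\sqrt{\alpha_e}\,\mu_e,\qquad \xi_e=\sqrt{\alpha_e}(\hat\mu_e-\mu_e),\qquad
\xi'_e=\sqrt{\alpha_e}(\hat\mu'_e-\mu_e).
\]
Let $\Pi$ project onto the orthogonal complement of the unit vector
$\sqrt\alpha=(\sqrt{\alpha_e})_e$. Then $D=\|\Pi f\|^2$ and
$\widehat D=(f+\xi)^\top\Pi(f+\xi')$, so
\[
\widehat D-D=(\Pi f)^\top(\xi+\xi')+\xi^\top\xi'
-(\sqrt\alpha^{\,\top}\xi)(\sqrt\alpha^{\,\top}\xi').
\]
Each part of the split has at least $n_e/3$ observations. For fixed $v$, the sum
$v^\top\xi$ is therefore of the form in \eqref{eq-conc} with $\gamma=1$ and
$\|a\|^2\le3\|v\|^2/N$. Thus $|v^\top\xi|\le Cx\|v\|/\sqrt N$ with probability at least
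$1-2\ee^{-x}$, and likewise for $\xi'$. In particular, \eqref{eq-conc} with $\gamma=2$
applies to the independent centered variables $N\xi_e\xi_e'$. With probability at least
$1-C\ee^{-x}$,
\[
|\widehat D-D|\le Cx\sqrt{D/N}+C\,\frac{x^2+\sqrt{|\Etr|x}}{N}
\le\frac D4+C\,\frac{x^2+\sqrt{|\Etr|x}}{N}.
\]
Take $x=t+2\log p$, so that the last term is less than $\tau/4$. Then $D=0$ implies
$\widehat D<\tau/4$, and $D\ge\tau$ implies $\widehat D>\tau/2$. By a union bound,
$\widehat G=G$ with probability at least $1-C\ee^{-t}$. It now suffices to analyze
Algorithm~\ref{alg} with the nonrandom family $\cA$ computed from $G$. Its output lies in
$\cB$. Fix an $s$-sparse benchmark $\beta^*$ supported in a member of $\cA$.

\emph{Step 2: a uniform bound.} Put $\psi=\sqrt{(\omega+t)/N}$, which is at most a small
constant. Let
\[
\Delta=\sup_{u,v\in\cU}\max\big\{|u^\top(\widehat\Sigma-\Sigma)v|,\
|u^\top(\widehat M-M)|\big\}.
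\]
By \eqref{eq-split}, $\Delta$ is at most twice the corresponding maximum over a
$1/8$-net. Lemma~\ref{lem-width} and \eqref{eq-conc} give $\Delta\le C\psi$ with
probability at least $1-C\ee^{-t}$. We work on this event. The function $Z=\widehat L-L$
satisfies
\begin{equation}\label{eq-incr}
Z(b)-Z(b')=(b-b')^\top\{(\widehat\Sigma-\Sigma)(b+b')-2(\widehat M-M)\}.
\end{equation}
Using \eqref{eq-split} again,
\begin{equation}\label{eq-lip}
|Z(b)-Z(b')|\le C\psi\,\|b-b'\|\,(1+\|b\|+\|b'\|)\qquad\text{for all }b,b'\in\cB .
\end{equation}

\emph{Step 3: one candidate is accurate.} Let $S\in\cA$ contain $T=\supp(\beta^*)$. Since
$\beta^*$ minimizes $L$ over vectors supported in $S$, we have $(M-\Sigma\beta^*)_S=0$.
Hence
\[
\zeta:=\|(\widehat M-\widehat\Sigma\beta^*)_S\|_{(s)}\le\Delta(1+\|\beta^*\|)\le C\psi .
\]
Let $v=\check b^S-\beta^*$ and $\lambda=1/(25\kappa)$. The optimality of $\check b^S$
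gives
\[
\|(\widehat M-\widehat\Sigma\check b^S)_S\|_{(s)}+\lambda\|v_{T^c}\|_1/\sqrt s
\le\zeta+\lambda\|v\|.
\]
Suppose that $\lambda\|v\|>\zeta$. Then $\|v\|_1\le3\sqrt s\|v\|$ and
$\|(\widehat\Sigma v)_S\|_{(s)}\le3\lambda\|v\|$. Sort the entries of $v$ by decreasing
absolute value and cut them into blocks of size $s$. This writes $v=\sum_iv^{(i)}$ with
$v^{(i)}\in\cB$ and $\sum_i\|v^{(i)}\|\le\|v\|+\|v\|_1/\sqrt s\le4\|v\|$. It follows that
\[
(\kappa^{-1}-16\Delta)\|v\|^2\le v^\top\widehat\Sigma v\le12\lambda\|v\|^2,
\]
which is impossible when $\Delta\le1/(32\kappa)$. Thus $\|v\|\le\zeta/\lambda\le C\psi$.

Since $\hat b^S$ is a best $s$-sparse approximation of $\check b^S$, we get
$\|\hat b^S-\beta^*\|\le2\|v\|\le C\psi$. Also
$L(\hat b^S)-L^*\le\kappa\|\hat b^S-\beta^*\|^2$, because both vectors are supported in
$S$. By \eqref{eq-lip},
$\widehat L(\hat\beta)\le\widehat L(\hat b^S)\le\widehat L(\beta^*)+C\psi^2$. Writing
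$\hat r^2=L(\hat\beta)-L^*=\ell(\hat\beta,\cP)$, we obtain
\begin{equation}\label{eq-basic}
\hat r^2\le Z(\beta^*)-Z(\hat\beta)+C\psi^2 .
\end{equation}
Together with \eqref{eq-lip} and \eqref{eq-norm}, this gives
$\hat r^2\le C\psi(1+\hat r^2)$. Since $\psi$ is small, $\hat r\le1/(2C_0)$.

\emph{Step 4: chaining.} Let $\mathcal K$ be the set of vectors supported in some member
of $\cA$. Put $\mathcal N_0=\{\beta^*\}$. For $k\ge1$, let $\mathcal N_k$ be a maximal
$2^{-k}$-separated subset of $\mathcal K\cap\cB(2^{-k}/C_0)$ that contains $\beta^*$.
These sets are nonrandom. The two claims of Proposition~\ref{prop-ent} give
$\log|\mathcal N_k|\le Cmk^2$.

Let $x_k=Cmk^2+k+t$. By \eqref{eq-conc}, \eqref{eq-incr}, \eqref{eq-norm} and a union
bound, with probability at least $1-2\ee^{-t}$,
\[
|Z(b)-Z(b')|\le C\|b-b'\|\Big(\sqrt{\frac{x_k}N}+\frac{x_k}N\Big)
\quad\text{for all }k\ge1,\ b\in\mathcal N_k,\ b'\in\mathcal N_{k-1}.
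\]
We may assume $\hat r>0$. Let $K\ge1$ be the largest integer with
$\hat r\le2^{-K}/C_0$. For $1\le k\le K$, there is $\pi_k\in\mathcal N_k$ with
$\|\hat\beta-\pi_k\|\le2^{-k}$. Put $\pi_0=\beta^*$. Then
$\|\pi_k-\pi_{k-1}\|\le C2^{-k}$, where the case $k=1$ uses \eqref{eq-norm}. By
Lemma~\ref{lem-width}, $m+t\le CN$. Summing over $k$ therefore gives
\[
|Z(\pi_K)-Z(\beta^*)|\le C\,\mathbf 1\{m>0\}\sqrt{(m+t)/N}.
\]
The indicator is justified because $\pi_K=\beta^*$ when $m=0$. By \eqref{eq-lip},
$|Z(\hat\beta)-Z(\pi_K)|\le C\psi2^{-K}\le C\psi\hat r\le\hat r^2/2+C\psi^2$.
Substituting both bounds into \eqref{eq-basic} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm-lower} and Remark~\ref{rem}}\label{app-lower}

\emph{Step 1: Gaussian models with conflict graph $G$.} Call symmetric matrices $A^e$ and
vectors $h^e$, $e\in\Etr$, \emph{admissible} if the following hold.
\begin{itemize}
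\item $\|A^e\|\le1/4$, and $A^e_{j,k}=0$ unless $\{j,k\}$ is an edge.
\item $\|h^e\|\le1/2$, and $h^e$ vanishes on $V$.
\item Under the weights $\alpha_e$, the variance of $A^e_{j,k}$ is at least $\tau$ for
every edge, and the variance of $h_j^e$ is at least $\tau$ for every $j\notin V$.
\end{itemize}
An admissible choice exists. Take a member of $\Xi(G,s,16\kappa^2\tau)$, with moments
$M_0^e,\Sigma_0^e$ and pooled moments $M_0,\Sigma_0$. Let $h^e=(M_0^e-M_0)/(4\kappa)$.
Let $A^e$ equal $(\Sigma_0^e-\Sigma_0)/(4\kappa)$ on $V\times V$ and zero elsewhere.

For $e\notin\Etr$, put $h^e=0$ and $A^e=A^\circ$. Here $A^\circ$ is a symmetric matrix
supported on the edges, with $\|A^\circ\|\le1$, to be chosen below. For $\theta$
supported in $V$ with $\|\theta\|\le2$, define $\cP_\theta$ by
\[
y^e\sim N(0,1),\qquad x^e\mid y^e\sim N\big((\theta+h^e)y^e,\Gamma^e\big),\qquad
\Gamma^e=I_p+A^e-h^e(h^e)^\top .
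\]
Then $M^e=\theta+h^e$ and
$\Sigma^e=I_p+A^e+\theta\theta^\top+\theta(h^e)^\top+h^e\theta^\top$. The diagonal
entries of $\Sigma^e$ are $1+\theta_j^2$. We have $\Gamma^e\succeq I_p/2$ for $e\in\Etr$,
and the covariance matrix of $(x^e,y^e)$ has norm at most $8$ for every $e$. So
$\cP_\theta$ has conflict graph $G$ and satisfies Conditions~\ref{cond-model}
and~\ref{cond-div}. Its risks are
\[
R^e(b)=\{1-b^\top(\theta+h^e)\}^2+b^\top\Gamma^eb .
\]
If $b$ is supported in an independent set $S$, this equals $(1-b^\top\theta)^2+\|b\|^2$.
The minimizer and the minimum over such $b$ are
\begin{equation}\label{eq-opt}
\frac{\theta_S}{1+\|\theta_S\|^2}\qquad\text{and}\qquad\frac1{1+\|\theta_S\|^2}.
\end{equation}
The Kullback--Leibler divergence between the laws of the training data under $\cP_\theta$
and $\cP_{\theta_0}$ is at most $N\|\theta-\theta_0\|^2$.

\emph{Step 2: a form of Fano's inequality.} Let $\Theta$ be finite and $0<\varrho\le1/2$.
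Suppose that $N\|\theta-\theta_0\|^2\le\frac18\log(1/\varrho)$ for all $\theta\in\Theta$.
Suppose also that each $b\in\R^p$ has $\ell(b,\cP_\theta)<\delta$ for at most a fraction
$\varrho$ of $\Theta$. We claim that every estimator has
$\P_\theta(\ell(\hat\beta,\cP_\theta)\ge\delta)\ge1/4$ for some $\theta\in\Theta$.

Suppose not, and draw $\theta$ uniformly from $\Theta$. The event
$\{\ell(\hat\beta,\cP_\theta)<\delta\}$ has probability above $3/4$ if the data come from
$\cP_\theta$. It has probability at most $\varrho$ if they come from $\cP_{\theta_0}$.
The data processing inequality gives
$\mathrm{kl}(3/4,\varrho)\le\frac18\log(1/\varrho)$, where $\mathrm{kl}$ is the binary
divergence. However, $x\mapsto\mathrm{kl}(3/4,\ee^{-x})$ exceeds $0.13>(\log2)/8$ at
$x=\log2$, and its derivative is at least $1/2$ for $x\ge\log2$. This is a contradiction.

\emph{Step 3: the estimation term.} Take $A^\circ=0$. Let $\cT\subseteq\cU$ be the
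$1/2$-separated set of Lemma~\ref{lem-width}, which has at least two points. Put
\[
\lambda^2=\min\Big\{1,\frac{\log|\cT|}{8N}\Big\},\qquad\Theta=\lambda\cT,\qquad\theta_0=0 .
\]
By \eqref{eq-opt}, the benchmark of $\cP_\theta$ is $\beta^*=\theta/(1+\lambda^2)$, which
is $s$-sparse. In an unseen environment, it minimizes the risk over all of $\R^p$, and
$\Sigma^e\succeq I_p$. Hence $\ell(b,\cP_\theta)\ge\|b-\beta^*\|^2$ for every $b$. The
benchmarks are $\lambda/4$-separated. So Step 2 applies with $\varrho=1/|\cT|$ and
$\delta=\lambda^2/64\ge c\min(1,\omega/N)$.

\emph{Step 4: the selection term.} Let $\{a_i^+,a_i^-\}$, $i\le k$, be an induced
matching with $1\le k\le s$. Let $A^\circ$ be its adjacency matrix, and let $\mathbf 1_j$
denote the $j$th standard basis vector. For $\sigma\in\{\pm1\}^k$, put
\[
\theta_0=\frac1{\sqrt k}\sum_{i=1}^k(\mathbf 1_{a_i^+}+\mathbf 1_{a_i^-}),\qquad
v_\sigma=\frac1{\sqrt k}\sum_{i=1}^k\sigma_i(\mathbf 1_{a_i^+}-\mathbf 1_{a_i^-}),\qquad
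\theta_\sigma=\theta_0+\lambda v_\sigma,
\]
where $\lambda=\min(1,\sqrt{k/N})/128$. Then $\|\theta_\sigma\|\le2$. An independent set
contains at most one endpoint of each matching edge. Since the matching is induced, every
choice of one endpoint per edge is independent. By \eqref{eq-opt}, the benchmark has
support $\{a_1^{\sigma_1},\dots,a_k^{\sigma_k}\}$, so it is $s$-sparse. In every
environment,
\[
R^e(\beta^*)=\frac1{1+(1+\lambda)^2}\le\frac12-\frac\lambda4 .
\]

Let $b\in\R^p$ be arbitrary. In an unseen environment,
$b^\top\Gamma^eb\ge\sum_i(b_{a_i^+}+b_{a_i^-})^2\ge(b^\top\theta_0)^2$. Therefore
\[
R^e(b)\ge(1-\lambda b^\top v_\sigma-b^\top\theta_0)^2+(b^\top\theta_0)^2
\ge\tfrac12(1-\lambda b^\top v_\sigma)^2\ge\tfrac12-\lambda b^\top v_\sigma .
\]
In a training environment, $R^e(b)\ge\|b\|^2/2$. It follows that
\[
\ell(b,\cP_{\theta_\sigma})<\lambda/8\quad\Longrightarrow\quad
\|b\|\le2\ \text{ and }\ b^\top v_\sigma>1/8 .
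\]
Fix $b$ with $\|b\|\le2$, and let $\sigma$ be uniform. Then $b^\top v_\sigma$ is a
Rademacher sum whose squared coefficients add up to at most $8/k$. By symmetry and
Hoeffding's inequality, it exceeds $1/8$ with probability at most
$\varrho=\min(1/2,\ee^{-k/1024})$. Moreover,
\[
N\|\theta_\sigma-\theta_0\|^2=2N\lambda^2\le k/8192\le\tfrac18\log(1/\varrho).
\]
So Step 2 applies with $\delta=\lambda/8=\min(1,\sqrt{k/N})/1024$.

If $d=0$, Step 3 proves the theorem. Otherwise take $k=d$, and use whichever of Steps 3
and 4 gives the larger bound. For Remark~\ref{rem}, note that neither the law of the
training data nor $\ell_\infty(\cdot,\cP_\theta)$ depends on $A^\circ$. The bound for
$\ell_\infty$ thus remains true with $A^\circ=0$. \qed

\subsection{Proof of Corollary~\ref{cor}}

The lower bound is Theorem~\ref{thm-lower}. For the upper bound, fix a constant $t$ large
enough that the failure probability in Theorem~\ref{thm-upper} is at most $1/5$. Recall
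that $\omega\ge2/\pi$. If $\omega+t\le cN$, use the general version of
Algorithm~\ref{alg}. Otherwise the stated rate is of constant order, and we use
$\hat\beta=0$. It has invariant support, and its loss is
$-L^*\le M^\top\Sigma^{-1}M\le\kappa^3$. \qed

\subsection{Proof of Theorem~\ref{thm-anchor}}

\emph{Upper bounds.} We argue as for Corollary~\ref{cor}, using
$\omega\le Cs\log(\ee p/s)$. For $\Xi(s,\tau)$, it suffices to note that $m\le s$. For
$\Xi_{anc}(s,\tau)$, we use the anchored version and count the anchored sets. Let $S$ and
$S'$ be anchored at $j$ and $j'$. If $j$ and $j'$ are equal or nonadjacent, then
$j\in S'$ and $j'\in S$, which forces $S=S'$. So the anchors of distinct anchored sets
form a clique. The degrees of $G$ are bounded, because
\[
\tau|\partial j|\le\sum_kD_{j,k}\le\sum_{e\in\Etr}\alpha_e\sum_k(\Sigma^e_{j,k})^2\le\kappa^2 .
\]
Hence $|\cA|\le\min(p,1+\kappa^2/\tau)$, and $m\le C\min\{s,\log p,\log(1/\tau)\}$.

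\emph{Lower bounds.} We apply Appendix~\ref{app-lower} with $V=[p]$ and $h^e=0$. For the
edgeless graph, $A^e=0$ is admissible and $[p]$ is anchored. Step 3 then gives the term
$s\log(\ee p/s)/N$ in both classes.

Since $\max_e\alpha_e\le2/3$, some set of training environments has total weight in
$[1/3,2/3]$. Let $\varsigma_e=1$ on this set and $\varsigma_e=-1$ off it. The variance of
$\varsigma_e$ under the weights $\alpha_e$ is at least $8/9$.

For $\Xi(s,\tau)$, let $G$ consist of $k=\min(s,\lfloor p/2\rfloor)\ge s/3$ disjoint
edges and isolated vertices. Let $A^e$ be $\varsigma_e/4$ times its adjacency matrix.
This is admissible because $\tau\le1/18$. Step 4 gives the term $\sqrt{s/N}$.

For $\Xi_{anc}(s,\tau)$, take the graph $G_k$ of Example~\ref{ex} with
\[
k=\min\Big\{s,\ \lfloor\log_2p\rfloor-1,\ \Big\lfloor\log_4\frac1{72\tau}\Big\rfloor\Big\}.
\]
Then $k\ge1$ and $k\asymp\min\{s,\log p,\log(1/\tau)\}$. Let $A^e$ be
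$\varsigma_e2^{-k-3}$ times the adjacency matrix of $G_k$. The degrees are at most
$2^{k+1}$, so $\|A^e\|\le1/4$. The entry on each edge has variance at least
$4^{-k}/72\ge\tau$. So this choice is admissible. Apply Step 4 to the induced matching
$\{a_i^+,a_i^-\}$, $i\le k$. The benchmark of $\cP_{\theta_\sigma}$ is supported in the
anchored set $S_\sigma$, so all these distributions lie in $\Xi_{anc}(s,\tau)$. This
gives the term $\sqrt{k/N}$. \qed

\begin{thebibliography}{99}\small

\bibitem[Alekseev(2007)]{alekseev2007}
Alekseev, V. E. (2007). An upper bound for the number of maximal independent sets in a
graph. \emph{Discrete Math. Appl.} 17, 355--359.

\bibitem[Balas and Yu(1989)]{balas1989}
Balas, E. and C. S. Yu (1989). On graphs with polynomially solvable maximum-weight clique
problem. \emph{Networks} 19, 247--253.

\bibitem[Blumensath and Davies(2009)]{blumensath2009}
Blumensath, T. and M. E. Davies (2009). Iterative hard thresholding for compressed
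sensing. \emph{Appl. Comput. Harmon. Anal.} 27, 265--274.

\bibitem[Cand\`es and Tao(2007)]{candes2007}
Cand\`es, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is
much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.

\bibitem[Chudnovsky et al.(2025)]{chudnovsky2025}
Chudnovsky, M., Ajaykrishnan E S, and D. Lokshtanov (2025). (Treewidth,
clique)-boundedness and poly-logarithmic tree-independence. arXiv:2510.15074.

\bibitem[Dudley(1978)]{dudley1978}
Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.}
6, 899--929.

\bibitem[Fan et al.(2024)]{fan2024}
Fan, J., C. Fang, Y. Gu, and T. Zhang (2024). Environment invariant linear least squares.
\emph{Ann. Statist.} 52, 2268--2292.

\bibitem[Farber et al.(1993)]{farber1993}
Farber, M., M. Hujter, and Z. Tuza (1993). An upper bound on the number of cliques in a
graph. \emph{Networks} 23, 207--210.

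\bibitem[Gu et al.(2025)]{gu2025}
Gu, Y., C. Fang, Y. Xu, Z. Guo, and J. Fan (2025). Fundamental computational limits in
pursuing invariant causal prediction and invariance-guided regularization.
arXiv:2501.17354.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Juditsky and Nemirovski(2011)]{juditsky2011}
Juditsky, A. and A. Nemirovski (2011). Accuracy guarantees for $\ell_1$-recovery.
\emph{IEEE Trans. Inform. Theory} 57, 7818--7839.

\bibitem[Juditsky et al.(2008)]{juditsky2008}
Juditsky, A., P. Rigollet, and A. B. Tsybakov (2008). Learning by mirror averaging.
\emph{Ann. Statist.} 36, 2183--2206.

\bibitem[Kostin et al.(2026)]{kostin2026}
Kostin, J., K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang (2026). How useful is
causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680.

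\bibitem[Kuchibhotla and Chakrabortty(2022)]{kuchibhotla2022}
Kuchibhotla, A. K. and A. Chakrabortty (2022). Moving beyond sub-Gaussianity in
high-dimensional statistics: applications in covariance estimation and linear regression.
\emph{Inf. Inference} 11, 1389--1456.

\bibitem[Lecu\'e and Mendelson(2010)]{lecue2010}
Lecu\'e, G. and S. Mendelson (2010). Sharper lower bounds on the performance of the
empirical risk minimization algorithm. \emph{Bernoulli} 16, 605--613.

\bibitem[Lee et al.(1998)]{lee1998}
Lee, W. S., P. L. Bartlett, and R. C. Williamson (1998). The importance of convexity in
learning with squared loss. \emph{IEEE Trans. Inform. Theory} 44, 1974--1980.

\bibitem[Li and Zhang(2024)]{li2024}
Li, S. and L. Zhang (2024). FAIRM: Learning invariant representations for algorithmic
fairness and domain generalization with minimax optimality. arXiv:2404.01608.

\bibitem[Peters et al.(2016)]{peters2016}
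Peters, J., P. B\"uhlmann, and N. Meinshausen (2016). Causal inference by using invariant
prediction: identification and confidence intervals. \emph{J. R. Statist. Soc. B} 78,
947--1012.

\bibitem[Tsukiyama et al.(1977)]{tsukiyama1977}
Tsukiyama, S., M. Ide, H. Ariyoshi, and I. Shirakawa (1977). A new algorithm for
generating all the maximal independent sets. \emph{SIAM J. Comput.} 6, 505--517.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
Vapnik, V. N. and A. Ya. Chervonenkis (1971). On the uniform convergence of relative
frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Zhou et al.(2026)]{zhou2026}
Zhou, Y., B. Li, H.-M. Hu, H. Wang, X. Zhang, and R. Zhang (2026). Is spurious
correlation removal always learnable? arXiv:2606.12930.

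\end{thebibliography}
\end{document}
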